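\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\begin{document}

\title{Reed-Muller weight distribution and list size via erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many codewords of the binary Reed-Muller code $RM(m,r)$ have weight at most $w$, and how many can lie within distance $w$ of an arbitrary word. Let $n=2^m$ and $d=2^{m-r}$. We show that the base-$2$ logarithms of both numbers lie between $(1-o(1))\Gamma(2w)$ and $(1+o(1))\Gamma((2+o(1))w)$, where $\Gamma(s)$ counts the integers in $[0,s-1]$ with at least $m-r$ ones in binary. By a theorem of Wei, $2^{\Gamma(s)}$ is the largest list size for $s$ erasures. Our result holds when $w\le n/2$, $w/d\to\infty$ and, for some fixed $\delta>0$, either $r\le(1-\delta)m$ and $w\le d^{4/3-\delta}$, or $r\le(1/2-\delta)m$ and $w\ge\delta n$.

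Abbe, Shpilka and Wigderson conjectured that the factor $\ell^4$ can be removed from the exponent of their bound on the number of codewords of relative weight at most $(1-\e)2^{-\ell}$. We prove this for $r\le(1/4-\delta)m$. For fixed $\e$ and $r-\ell\to\infty$ we also find the exact leading constant.

The proofs rest on two reductions. The first covers every Hamming ball by few erasure lists, using the inverse theorem for the Gowers norms. The second reduces small relative weights to constant ones, using the polynomial Freiman-Ruzsa theorem.
\end{abstract}

\section{Introduction}

\subsection{Overview}

The Reed-Muller (RM) code $RM(m,r)$ consists of the truth tables of the polynomials of degree at most $r$ in $m$ variables over $\F_2$. How many of these polynomials are nonzero on at most $w$ points? For growing $m$, exact answers are classical for $r\le2$ \cite{SB}, and for $w$ below $2.5$ times the minimum distance \cite{KT,KTA}. In general one has to settle for estimates. Such estimates are a basic tool in the analysis of RM codes under random corruption \cite{ASW,SS,AS,HKMU}.

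Kaufman, Lovett and Porat \cite{KLP} found the order of magnitude of the logarithm of this number when $r$ is constant. Abbe, Shpilka and Wigderson \cite{ASW} extended their method to degrees linear in $m$, and Sberlo and Shpilka \cite{SS} sharpened it further. These works describe a low-weight polynomial by a collection of its derivatives, and then count the descriptions. The descriptions are redundant. Even at constant relative weight they lose a constant factor in the exponent, and at relative weight $2^{-\ell}$ the loss grows with $\ell$.

The corresponding problem for \emph{erasures} is much easier. The codewords supported on a given set form a linear space, and Wei \cite{Wei} found its largest possible dimension for every size of the set. A codeword supported on $2w$ points has weight at most $w$ on average, so Wei's theorem gives a lower bound on the number of codewords of weight at most $w$.

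We prove that in a wide range of parameters this lower bound has the correct exponent, up to an arbitrarily small relative change in $w$. The same holds in a Hamming ball with any center. Thus, as far as list sizes are concerned, one error costs two erasures.

\subsection{Notation and terminology}

Logarithms are in base $2$. We use the following throughout.
\begin{itemize}
\item $RM(m,r)$ has length $n=2^m$ and dimension $\binom m{\le r}=\sum_{i=0}^r\binom mi$. We assume $r<m$ and put $D=m-r$. The minimum distance is $d=2^D$.
\item We identify a subset of $\F_2^m$ with its indicator function. Thus $|S|$ is its Hamming weight and $S\oplus S'$ is the symmetric difference. A \emph{flat} is an affine subspace.
\item $W_{m,r}(\alpha)$ is the number of codewords of weight at most $\alpha n$. The \emph{list size} $L_{m,r}(\alpha)$ is the largest number of codewords in a Hamming ball of radius $\alpha n$. Clearly $W_{m,r}\le L_{m,r}$.
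\item For real $s\ge0$ we define
\[
\Gamma(s)=\bigl|\{\,j\in\mathbb Z:\ 0\le j\le s-1,\ j\text{ has at least }D\text{ ones in binary}\,\}\bigr|.
\]
For $s\le n$, this is the largest dimension of a subcode supported on at most $s$ points (Theorem~\ref{thm:wei}).
\end{itemize}

\subsection{Our results}

\subsubsection{Weight distribution and list decoding}

Our main theorem is the following.

\begin{thm}[See Section~\ref{sec:main}]\label{thm:main}
For all $\delta,\e>0$ there is a constant $K$ such that the following holds. Let $Kd\le w\le n/2$, and assume that either
\begin{enumerate}
\item[(i)] $r\le(1-\delta)m$ and $w\le d^{4/3-\delta}$, or
\item[(ii)] $r\le(1/2-\delta)m$ and $w\ge\delta n$.
\end{enumerate}
Then
\[
(1-\e)\,\Gamma(2w)\ \le\ \log W_{m,r}(w/n)\ \le\ \log L_{m,r}(w/n)\ \le\ (1+\e)\,\Gamma\bigl((2+\e)w\bigr).
\]
\end{thm}

When $r/m$ is at most a constant smaller than $1/4$, condition (i) covers every weight from $Kd$ to $n/2$. It also applies to codes of constant rate, where it covers the weights from $Kd$ up to almost $n^{2/3}$.

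To state the result in the parametrization of \cite{KLP,ASW}, write $\beta\in[1/2,1)$ in binary as $\beta=\sum_i2^{-b_i}$, with $1=b_1<b_2<\cdots$. Use the finite expansion if there is one. For $0\le\gamma<1/2$ let
\[
\Phi_\gamma(\beta)=\sum_i\gamma^{\,b_i-i}(1-\gamma)^{i-1},\qquad\text{with }0^0=1 .
\]

\begin{thm}[See Section~\ref{sec:main}]\label{thm:explicit}
Fix $0<\e\le1/2$. Let $m,r$ and $\ell\ge1$ vary so that $r-\ell\to\infty$ and $(r-\ell)/(m-\ell)\to\gamma$. Assume either that $\gamma<1/4$ and $\limsup r/m<1$, or that $\gamma<1/2$ and $\ell$ is bounded. Then
\[
\log W_{m,r}\bigl((1-\e)2^{-\ell}\bigr)=\bigl(\Phi_\gamma(1-\e)+o(1)\bigr)\binom{m-\ell}{\le r-\ell},
\]
and the same holds for $L_{m,r}$.
\end{thm}

For example, when $r=o(m)$ the constant is $\lfloor\log(1/\e)\rfloor$. For another example, take $\ell=1$ and $\e=2^{-t}$ for a fixed integer $t\ge1$. If $r\to\infty$ and $r/m\to\gamma<1/2$, a uniformly random $f\in RM(m,r)$ satisfies
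\[
\Pr\bigl[\E_x(-1)^{f(x)}\ge2^{-t}\bigr]=2^{-((1-\gamma)^t+o(1))\binom m{\le r}} .
\]

It was shown in \cite[Theorems 1.5 and 1.6]{ASW} that for $r\le m/4$, $1\le\ell\le r-1$ and $0<\e\le1/2$,
\begin{equation}\label{eq:ASW}
L_{m,r}\bigl((1-\e)2^{-\ell}\bigr)\le(1/\e)^{O\left(\ell^4\binom{m-\ell}{\le r-\ell}\right)} .
\end{equation}
In Section~7 of that paper it is conjectured that the factor $\ell^4$ can be removed, so that the weight distribution is within a fixed polynomial of the lower bound $2^{\Omega(\ell m+\binom{m-\ell}{\le r-\ell})}$ of \cite{KLP}. We prove this in the range of \eqref{eq:ASW}, except near its endpoint $r=m/4$. Here $r-\ell$ need not be large and $\e$ need not be fixed.

\begin{thm}[See Section~\ref{sec:main}]\label{thm:conj}
For every $\delta>0$ there is a constant $C$ such that, for all $r\le(1/4-\delta)m$, $1\le\ell\le r-1$ and $0<\e\le1/2$,
\[
W_{m,r}\bigl((1-\e)2^{-\ell}\bigr)\le L_{m,r}\bigl((1-\e)2^{-\ell}\bigr)\le2^{C\ell m}\,(1/\e)^{C\binom{m-\ell}{\le r-\ell}} .
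\]
\end{thm}

\subsubsection{From errors to erasures}

An \emph{erasure list with $s$ erasures} is the set of all codewords that take prescribed values outside a given set of at most $s$ points. Behind the counting results is the following structural statement.

\begin{thm}[See Section~\ref{sec:cover}]\label{thm:cover}
For all $\delta,\e>0$ and $h\ge1$ there is a constant $C$ such that the following holds for $1\le r\le(1/2-\delta)m$ and every $w\ge0$. The codewords of $RM(m,r)$ in any Hamming ball of radius $w$ can be covered by at most
\[
2^{(r/m)^h\binom m{\le r}+m^C}
\]
erasure lists, each with $2w+\e n$ erasures.
\end{thm}

Our results are combinatorial, and we do not give an efficient decoder. The constants in Theorems~\ref{thm:main} and~\ref{thm:cover} come from the inverse theorem for the Gowers norms, and we do not estimate them.

\subsection{Proof techniques}

We count error patterns of weight at most $w$ in a coset of the code. Each pattern is described by a short message, and we count the messages.

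\paragraph{Proof of Theorem~\ref{thm:cover}}
Split $\F_2^m$ into parallel flats of a large constant dimension $t$. On each flat, reveal the error pattern modulo the polynomials of degree slightly below $t/2$. Locally this reveals almost everything. Globally it costs very little, because a typical monomial of degree at most $r$ contains only about $rt/m$ of any $t$ given variables.

By higher-order regularity, any pattern looks on a random $t$-dimensional flat like independent noise with position-dependent probabilities $p(x)$. The set where $p$ is noticeably below $1/2$ has a short description. On that set, the revealed information lets us decode the pattern approximately. We erase the complement, which has little more than $2w$ points. Finally, repeated self-correction on larger and larger flats removes all remaining errors and erases only a few more points.

\paragraph{Proofs of Theorems~\ref{thm:main}, \ref{thm:explicit} and~\ref{thm:conj}}
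Theorem~\ref{thm:cover} is only useful at constant relative weight. For a pattern $S$ of size about $2^a$ in $\F_2^{a+\ell}$, we show that almost all of the information is in one projection to $a+O(1)$ coordinates. Earlier proofs pay for many projections, which is the source of their dependence on $\ell$.

Suppose that we know the projection of $S$ to $a+j$ coordinates. The polynomial Freiman-Ruzsa theorem splits $S$ into a part covered by at most $2^{j/2}$ flats of dimension $a$, and a part with few additive quadruples. Given the flats, the first part can be lifted back from the projection. We hash the second part into buckets of about $N$ points, where $N$ is proportional to $j$. Almost every bucket is affinely independent, so its missing coordinates are determined by its moments of degree at most $2$. As functions of the bucket, these moments range over cosets of a much smaller RM code. With $\gamma=(a-D)/a$, halving the number of extra coordinates from $2j$ to $j$ costs a fraction $O(N^2\gamma^{\log N-2})$ of the main term. These costs are summable over $N=2^t$ when $\gamma<1/4$.

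\subsection{Related literature}

\noindent{\bf Weight enumeration and list decoding}

Gopalan, Klivans and Zuckerman \cite{GKZ} bounded the list size of RM codes of constant degree up to the minimum distance, and \cite{KLP} treated larger radii. Sberlo and Shpilka \cite{SS} improved the factor $\ell^4$ in the weight bound of \cite{ASW} to $O(\ell)$, with an additive $O(m^4)$ in the exponent, for $r\le(1/2-\delta)m$. Ben-Eliezer, Hod and Lovett \cite{BHL} bounded the probability that a random polynomial is biased. Samorodnitsky \cite{Sam} bounded the weight distribution of any linear code in terms of its behavior under random erasures, which gives strong bounds for RM codes of constant rate. Exact enumeration has recently reached $RM(11,3)$ \cite{KGP}. We are not aware of earlier work that determines the leading constant in Theorem~\ref{thm:explicit}.

\medskip
\noindent{\bf Methods}

Counting by approximate descriptions is due to \cite{KLP}, and paying for the approximation error with a list of smaller radius is due to \cite{ASW}. Lemma~\ref{lem:crude} is a version of their bounds, with the linear dependence on $\ell$ obtained in \cite{SS}. The recovery of independent points from low-degree moments is inspired by the reduction from errors to erasures in \cite{ASW}. Bhowmick and Lovett \cite{BL} used higher-order regularity to bound list sizes at constant degree. Majority self-correction along random flats is standard in low-degree testing \cite{AKKLR}, and a related boosting argument is used in \cite{AS}.

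\subsection{Organization}

Section~\ref{sec:prelim} collects the basic facts and the theorems that we cite. Section~\ref{sec:cover} proves Theorem~\ref{thm:cover}, and Section~\ref{sec:reduce} reduces the number of variables. Section~\ref{sec:main} combines the two. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cosets and projections}

We keep $D\ge1$ fixed and let the number of variables vary. By duality, two sets $S,S'\subseteq\F_2^m$ lie in the same coset of $RM(m,m-D)$ if and only if $\sum_{x\in S}P(x)=\sum_{x\in S'}P(x)$ for every polynomial $P$ of degree less than $D$. Let
\[
\Lambda(m,w)=\log L_{m,m-D}(w/2^m).
\]
This is the logarithm of the largest number of sets of size at most $w$ in one coset. Let
\[
B(b)=\binom b{\le b-D}=\Gamma(2^b),
\]
which is $0$ for $b<D$.

\begin{lemma}\label{lem:ratio}
For $b\ge D$ we have $B(b-1)\le\frac{b-D}{b}B(b)$. If also $b\le2D$, then $B(b-1)\ge\frac{b-D}{2b}B(b)$.
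\end{lemma}

\begin{proof}
$B(b)$ counts the $b$-bit strings with at most $b-D$ zeros, and $B(b-1)$ counts those among them that start with a zero. So $B(b-1)/B(b)$ is the average number of zeros divided by $b$. This average is at most $b-D$. If $b\le2D$, it is at least $(b-D)/2$, since $\binom bi$ increases for $0\le i\le b-D$.
\end{proof}

For a linear map $\pi:\F_2^m\to\F_2^b$, let $\pi_*S$ be the set of points with an odd number of preimages in $S$. Then $|\pi_*S|\le|S|$.

\begin{lemma}\label{lem:moments}
Let $P$ be a polynomial of degree at most $i$ on $\F_2^m$. As $S$ ranges over a coset of $RM(m,m-D)$, the function
\[
u\longmapsto\sum_{x\in S,\ \pi(x)=u}P(x)
\]
ranges over at most $2^{B(b+i)}$ possibilities. If $b\ge D$, then $\pi_*S$ stays in one coset of $RM(b,b-D)$.
\end{lemma}

\begin{proof}
The inner product of this function with a polynomial $Q$ on $\F_2^b$ is $\sum_{x\in S}P(x)Q(\pi(x))$. If $\deg Q<D-i$, this depends only on the coset. So the function lies in an affine space of dimension $\binom b{\le b-D+i}\le B(b+i)$. The last statement is the case $P=1$.
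\end{proof}

\subsection{Erasures}

\begin{thm}[Wei \cite{Wei}]\label{thm:wei}
Let $s=2^{m_1}+2^{m_2}+\dots+2^{m_q}\le2^m$, with $m_1>\dots>m_q\ge0$. The largest dimension of a subcode of $RM(m,m-D)$ supported on at most $s$ points is
\begin{equation}\label{eq:wei}
\sum_{i=1}^q\binom{m_i}{\le m_i-D+i-1}=\Gamma(s).
\end{equation}
\end{thm}

To see the equality in \eqref{eq:wei}, split $[0,s-1]$ into consecutive intervals of lengths $2^{m_1},\dots,2^{m_q}$. The integers in the $i$th interval have $i-1$ fixed ones and $m_i$ free bits.

Thus an erasure list with $s$ erasures has at most $2^{\Gamma(s)}$ elements. We also get the lower bound in our main theorem.

\begin{lemma}\label{lem:lower}
For $0\le w\le n/2$ we have $\log W_{m,r}(w/n)\ge\Gamma(2w)-m-1$.
\end{lemma}

\begin{proof}
Take a subcode of dimension $\Gamma(s)$ supported on at most $s=\lfloor2w\rfloor$ points. Its average weight is at most $s/2$, and every weight above $s/2$ is at least $(s+1)/2$. By Markov's inequality, at least a fraction $1/(s+1)\ge2^{-m-1}$ of its words have weight at most $s/2$.
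\end{proof}

\subsection{Counting by sketches}

\begin{lemma}\label{lem:sketch}
Let $\mathcal F$ be a family of sets in one coset of $RM(m,m-D)$. Suppose that a random seed assigns to each $S\in\mathcal F$ a sketch, and that the seed and the sketch determine a set $\hat S$. Suppose that there are at most $2^X$ sketches for each seed, and that every $S\in\mathcal F$ satisfies $|S\oplus\hat S|\le w'$ with probability at least $1/2$. Then
\[
\log|\mathcal F|\le1+X+\Lambda(m,w').
\]
\end{lemma}

\begin{proof}
Some seed succeeds for at least half of $\mathcal F$. For this seed and a given sketch, the sets $S\oplus\hat S$ are distinct and lie in one coset. At most $2^{\Lambda(m,w')}$ of them have size at most $w'$.
\end{proof}

\begin{lemma}\label{lem:crude}
For every integer $a\le\min(m,2D-2)$ we have $\Lambda(m,2^a)\le18(m-a+3)B(a+2)$.
\end{lemma}

\begin{proof}
If $a\le D-2$, then $\Lambda(m,2^a)=0$ by the minimum distance. Otherwise, choose $J=8(m-a+2)$ independent uniformly random linear maps $\pi_i:\F_2^m\to\F_2^{a+2}$. Sketch $S$ by the sets $(\pi_i)_*S$.

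For any point $x$, the value of $(\pi_i)_*S$ at $\pi_i(x)$ equals $S(x)$, unless a point of $S\setminus\{x\}$ has the same image as $x$. This has probability at most $1/4$. Let $\hat S(x)$ be the majority of these $J$ values. By Hoeffding's inequality, $\E|S\oplus\hat S|\le2^me^{-J/8}\le2^{a-2}$. Lemmas~\ref{lem:moments} and~\ref{lem:sketch} give
\[
\Lambda(m,2^a)\le1+J\,B(a+2)+\Lambda(m,2^{a-1}).
\]
We have $B(b-1)\le B(b)/2$ for $b\le2D$. Unrolling the recursion gives the bound
\[
\sum_{i\ge0}9(m-a+i+2)\,2^{-i}B(a+2)=18(m-a+3)B(a+2).\qedhere
\]
\end{proof}

\subsection{Tools from additive combinatorics}

For $f:\F_2^m\to\mathbb R$, the Gowers norm is defined by
\[
\|f\|_{U^t}^{2^t}=\E\prod_{\omega\in\F_2^t}f(x_\omega),\qquad x_\omega=x+\omega_1y_1+\dots+\omega_ty_t,
\]
where $x,y_1,\dots,y_t\in\F_2^m$ are independent and uniform. The Gowers-Cauchy-Schwarz inequality \cite{TV} implies that, for functions $f_\omega$ with values in $[-1,1]$,
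\begin{equation}\label{eq:GCS}
\Bigl|\E\prod_\omega f_\omega(x_\omega)\Bigr|\le\min_\omega\|f_\omega\|_{U^t}.
\end{equation}

\begin{thm}[Tao and Ziegler \cite{TZ}]\label{thm:inverse}
For all $t\ge2$ and $\xi>0$ there is $\kappa>0$ such that the following holds for every $m$. If $f:\F_2^m\to[-1,1]$ satisfies $\|f\|_{U^t}\ge\xi$, then $|\E_xf(x)e^{-2\pi iP(x)}|\ge\kappa$ for some $P\in\mathcal P_t$. Here $\mathcal P_t$ is the set of nonclassical polynomials of degree less than $t$ with $P(0)=0$, namely the functions
\[
P(x)=\sum_{\substack{\emptyset\ne I\subseteq[m],\ j\ge0\\|I|+j<t}}\frac{c_{I,j}}{2^{j+1}}\prod_{i\in I}x_i\pmod1,\qquad c_{I,j}\in\{0,1\},
\]
where each $x_i$ is read as the integer $0$ or $1$.
\end{thm}

We only use that $\log|\mathcal P_t|=O_t(m^t)$ and that each $P\in\mathcal P_t$ takes at most $2^t$ values.

The \emph{additive energy} $\mathcal E(A)$ of $A\subseteq\F_2^m$ is the number of quadruples in $A^4$ that sum to zero. The next statement combines the Balog-Szemer\'edi-Gowers theorem \cite{TV} with the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}. The latter says that a set with $|A+A|\le K|A|$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.

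\begin{thm}\label{thm:pfr}
There is an absolute constant $C_0\in\mathbb N$ such that the following holds. If $A\subseteq\F_2^m$ is nonempty, $K\ge1$ and $\mathcal E(A)\ge|A|^3/K$, then some flat of size at most $|A|$ contains at least $(2K)^{-C_0}|A|$ points of $A$.
\end{thm}

\section{From errors to erasures}\label{sec:cover}

In this section we prove Theorem~\ref{thm:cover}. We fix $0<\delta<1/2$ and write $\gamma=r/m\le1/2-\delta$ and $\lambda=1/2-\delta/2$.

\subsection{Local syndromes}

The \emph{local code} on a $t$-dimensional flat consists of the polynomials of degree at most $\lambda t$ on that flat. Let $H$ be a $t$-dimensional subspace. The \emph{$H$-syndrome} of $S\subseteq\F_2^m$ lists, for every coset $A$ of $H$, the restriction $S|_A$ modulo the local code on $A$.

\begin{lemma}\label{lem:cheap}
There is $c=c(\delta)>0$ such that the following holds for all $1\le t\le m$.
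\begin{enumerate}
\item The local code has dimension at most $2^{(1-c)t}$.
\item As $S$ ranges over a coset of $RM(m,r)$, its $H$-syndrome takes at most $2^{\gamma^{ct}\binom m{\le r}}$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is the Chernoff bound, as $\lambda<1/2$.

For the second, change coordinates so that $H$ is spanned by the first $t$ unit vectors. The $H$-syndrome is a linear map. It vanishes on every monomial containing at most $\lambda t$ of the variables $x_1,\dots,x_t$. So it suffices to count the other monomials of degree at most $r$.

For a random monomial of degree $i\le r$, the number of these variables that it contains is hypergeometric, with mean $ti/m\le\gamma t$. By Hoeffding's bound for sampling without replacement \cite{Hoe}, it exceeds $\lambda t$ with probability at most $2^{-t\,\mathrm{KL}(\lambda\|\gamma)}$, where $\mathrm{KL}$ is the binary relative entropy. The ratio $\mathrm{KL}(\lambda\|\gamma)/\log(1/\gamma)$ is continuous and positive on $(0,1/2-\delta]$, and tends to $\lambda$ as $\gamma\to0$. It is therefore bounded below by some $c>0$.
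\end{proof}

\subsection{Decoding the biased coordinates}

We start with a standard regularity lemma. For a set $S$, we write $\1_S$ when we regard its indicator as a real-valued function.

\begin{lemma}\label{lem:reg}
For all $t\ge2$ and $\xi>0$ there is $M$ such that the following holds. For every $S\subseteq\F_2^m$ there is a partition $\mathcal B$ of $\F_2^m$, by the values of at most $M$ members of $\mathcal P_t$, for which $p=\E[\1_S\mid\mathcal B]$ satisfies
\[
\|\1_G\cdot(\1_S-p)\|_{U^t}\le\xi\qquad\text{for every union $G$ of cells of }\mathcal B .
\]
\end{lemma}

\begin{proof}
Start with the trivial partition. If the inequality fails for some $G$, Theorem~\ref{thm:inverse} gives $P\in\mathcal P_t$ with $|\E\,\1_G(\1_S-p)e^{-2\pi iP}|\ge\kappa$. Refine $\mathcal B$ by the values of $P$, and let $p'$ be the new conditional expectation. The function $\1_Ge^{-2\pi iP}$ is constant on the new cells, so
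\[
\kappa\le|\E\,\1_G(p'-p)e^{-2\pi iP}|\le\|p'-p\|_2 .
\]
Hence $\|p'\|_2^2\ge\|p\|_2^2+\kappa^2$. The process stops after at most $\kappa^{-2}$ steps.
\end{proof}

An \emph{estimate} of $S$ is a pair $(G,g)$, with $G\subseteq\F_2^m$ and $g:G\to\F_2$. Its \emph{erasures} are the points outside $G$. Its \emph{errors} are the points of $G$ where $g$ differs from $S$.

\begin{lemma}\label{lem:approx}
Let $0<\sigma\le1/4$ and $\eta>0$, and let $t$ be sufficiently large in terms of $\delta,\sigma,\eta$. For every $m>t$ there is a family $\mathcal G$ of subsets of $\F_2^m$, with $\log|\mathcal G|=O(m^t)$, that has the following property. For every $S\subseteq\F_2^m$ there are $G\in\mathcal G$ and a $t$-dimensional subspace $H$ such that $G$, $H$ and the $H$-syndrome of $S$ determine an estimate of $S$ with at most $|S|/(1/2-\sigma)$ erasures and at most $\eta n$ errors. The implied constant depends only on $t$ and $\eta$.
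\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reg} with $\xi=\eta/(8\cdot2^t\cdot4^{2^t})$, and put
\[
G=\{x:p(x)\le1/2-\sigma\}.
\]
The set $G$ is a union of cells of a partition generated by at most $M$ members of $\mathcal P_t$. Such a partition has at most $2^{tM}$ cells. So the family $\mathcal G$ of all such unions has the stated size. Since $\sum_xp(x)=|S|$, at most $|S|/(1/2-\sigma)$ points lie outside $G$.

Call the cube $(x_\omega)_{\omega\in\F_2^t}$ \emph{bad} if there is a polynomial $f$ of degree at most $\lambda t$ on $\F_2^t$ for which the set
\[
T_f=\{\omega:f(\omega)=1,\ x_\omega\in G\}
\]
has size at least $\eta2^{t-1}$, and $x_\omega\in S$ for at least half of all $\omega\in T_f$. This event depends only on the $2\cdot2^t$ bits $\1_G(x_\omega)$ and $\1_S(x_\omega)$.

We compare a random cube with an ideal experiment. There we choose the cube in the same way, and then replace the bits $\1_S(x_\omega)$ by independent bits with means $p(x_\omega)$. In the ideal experiment, Hoeffding's inequality and a union bound over $f$ show that the cube is bad with probability at most
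\[
2^{2^{(1-c)t}}\exp(-\sigma^2\eta2^t)\le\eta/8,
\]
provided that $t$ is large.

Now fix one of the $4^{2^t}$ patterns of bits. Its probability in the real experiment is $\E\prod_\omega f_\omega(x_\omega)$, where each $f_\omega$ is the product of one of $\1_G,1-\1_G$ with one of $\1_S,1-\1_S$. Its ideal probability is the same expression with $p$ in place of $\1_S$. Make this replacement at one vertex at a time. By Lemma~\ref{lem:reg} and \eqref{eq:GCS}, each replacement changes the expectation by at most $\xi$. Summing over the patterns, a random cube is bad with probability at most $\eta/8+4^{2^t}2^t\xi=\eta/4$.

Since $m>t$, the directions $y_1,\dots,y_t$ are linearly independent with probability at least $1/2$. In that case, whether the cube is bad depends only on the flat that it spans. So there is a $t$-dimensional subspace $H$ with at most a fraction $\eta/2$ of bad cosets.

On each coset $A$ of $H$, consider the words consistent with the $H$-syndrome. Choose one with the fewest ones on $G\cap A$, breaking ties by a fixed rule, and let $g$ be its restriction to $G\cap A$. This word is $S|_A\oplus f$ for some $f$ in the local code. By minimality, $S$ contains at least half of the points of $G\cap A$ where $f=1$. If $A$ is not bad, there are therefore fewer than $\eta2^{t-1}$ such points. Altogether, $g$ has at most $\eta n/2+\eta n/2$ errors.
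\end{proof}

\subsection{Removing the remaining errors}

\begin{lemma}\label{lem:correct}
Let $5\le t\le m$, and let $(G,g)$ be an estimate of $S$ with at most $2^{-3t}n$ errors. There are $t$-dimensional subspaces $H_1,H_2,H_3$ with the following property. The pair $(G,g)$, the three subspaces and the three $H_i$-syndromes of $S$ determine an estimate of $S$ with at most $2^{-3(t+1)}n$ errors and at most $3\cdot2^{-ct}n$ additional erasures.
\end{lemma}

\begin{proof}
Say that $x\in G$ is \emph{checked by $H$} if the local code on $x+H$ has a parity check whose support $Q$ satisfies $x\in Q\subseteq G$. The unchecked points of $G$ in one coset index linearly independent columns of a generator matrix of the local code. By Lemma~\ref{lem:cheap}, at most $2^{-ct}n$ points of $G$ are unchecked in total.

If $x$ is checked, choose such a $Q$ by a fixed rule. The $H$-syndrome determines $\sum_{y\in Q}S(y)$, so we can form the vote
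\[
\sum_{y\in Q}S(y)+\sum_{y\in Q\setminus\{x\}}g(y).
\]
It equals $S(x)$ unless $(x+H)\setminus\{x\}$ contains an error of $g$. For a uniformly random $H$, this happens with probability at most $2^{-3t}n\cdot2^{t-m}=2^{-2t}$.

Choose $H_1,H_2,H_3$ independently. Keep the points checked by all three, and assign to each the majority of its three votes. A given point is an error of the new estimate with probability at most $3\cdot2^{-4t}\le2^{-3(t+1)}$. Some choice of subspaces gives at most the expected number of errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We may assume that $\e\le1$ and $w\le n/2$. We may also assume that $m$ is large, since for bounded $m$ we can use a separate list for each codeword. Choose $t_0\ge5$ so that, for all $\gamma\le1/2$,
\[
3\sum_{t\ge t_0}2^{-ct}\le\frac\e2\qquad\text{and}\qquad4\sum_{t\ge t_0}\gamma^{ct}\le\gamma^h .
\]

Adding the center of the ball to a codeword in the ball gives a set $S$ of size at most $w$ in a fixed coset. We describe $S$ as follows. First apply Lemma~\ref{lem:approx} with $\sigma=\e/8$, $\eta=2^{-3t_0}$ and a constant dimension that is at least $t_0$. The resulting estimate has at most $2w/(1-2\sigma)\le2w+\e n/2$ erasures. Then apply Lemma~\ref{lem:correct} for $t=t_0,t_0+1,\dots,\lfloor m/3\rfloor$. The final estimate has at most $2w+\e n$ erasures. It has fewer than one error, and hence none. So it specifies an erasure list that contains the codeword.

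The final estimate is determined by the initial set $G\in\mathcal G$, the subspaces used, and their syndromes. The set and the subspaces can be specified by at most $m^C$ bits. Given these, Lemma~\ref{lem:cheap} shows that the syndromes have at most $2^X$ possibilities, where
\[
X=\Bigl(\gamma^{ct_0}+3\sum_{t\ge t_0}\gamma^{ct}\Bigr)\binom m{\le r}\le\gamma^h\binom m{\le r}.\qedhere
\]
\end{proof}

\section{Reducing the number of variables}\label{sec:reduce}

We now show that, for a given $D$ and a given radius, the list size hardly depends on the number of variables.

\begin{thm}\label{thm:reduce}
For all $\delta,\e>0$ there are constants $\ell_0\ge1$ and $C$ such that the following holds. Let $D\le a\le m\le a/\delta$ be integers with $(a-D)/a\le1/4-\delta$ and $\ell=m-a\ge\ell_0$. Then for every $w\le2^a$,
\[
\Lambda(m,w)\le\Lambda(a+\ell_0,w)+\e B(a)+C\ell m .
\]
\end{thm}

\subsection{One step}

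Let $C_1=10(C_0+1)\ge20$, where $C_0$ is the constant of Theorem~\ref{thm:pfr}.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_2$ such that the following holds. Let $D\le a\le2D$ and $4\le t\le a$ be integers, and put $N=2^t$ and $j=C_1N$. Let $m=a+\ell$ with $\ell\ge j$. Then for every $w\le2^a$,
\[
\Lambda(m,w)\le\Lambda(a+j,w)+C_2\,\ell N\,B(a-t+2)+2^j\ell m .
\]
\end{lemma}

\begin{proof}
We construct a sketch for the sets $S$ of size at most $w$ in a given coset, and apply Lemma~\ref{lem:sketch}.

\paragraph{Splitting $S$.}
Let $K=2^{4N}$. We find a union $U$ of at most $2^{j/2}$ flats of dimension $a$ such that
\begin{equation}\label{eq:energy}
S_0=S\setminus U\qquad\text{satisfies}\qquad\mathcal E(S_0)\le2^{3a}/K .
\end{equation}
Start with $U=\emptyset$. If \eqref{eq:energy} fails, then $\mathcal E(S_0)\ge|S_0|^3/K$. Also $|S_0|\ge2^a/K$, because $\mathcal E(S_0)\le|S_0|^3$. By Theorem~\ref{thm:pfr}, some flat of dimension at most $a$ contains at least $(2K)^{-C_0-1}2^a$ points of $S_0$. Enlarge it to dimension $a$, add it to $U$, and repeat. There are at most $(2K)^{C_0+1}\le2^{j/2}$ steps. We fix one such $U$ for every $S$.

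\paragraph{The sketch.}
The seed is a uniformly random invertible $m\times m$ matrix $M$. We use the coordinates $z=Mx$. Let $\pi(x)$ consist of the first $a+j$ coordinates, and $\pi_0(x)$ of the first $a-t$. The fibers of $\pi_0$ are called \emph{buckets}, and we write $S_u=S\cap\pi_0^{-1}(u)$. The sketch has three parts.
\begin{enumerate}
\item The flats that form $U$. Each is given by $\ell$ affine equations, so together they take at most $2^j\ell m-1$ bits.
\item The set $\pi_*S$. By Lemma~\ref{lem:moments}, it has at most $2^{\Lambda(a+j,w)}$ possibilities.
\item The functions $u\mapsto\sum_{x\in S_u}z_i\cdot\mu$, for all $i>a+j$ and all $\mu\in\{1,z_{a-t+1},\dots,z_{a+j}\}$. There are at most $\ell(j+t+1)$ of them. By Lemma~\ref{lem:moments}, each has at most $2^{B(a-t+2)}$ possibilities.
\end{enumerate}

\paragraph{Decoding a bucket.}
Call the bucket $u$ \emph{spoiled} if one of the following exists.
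\begin{itemize}
\item[(a)] A pair $x\in S_u$, $y\in S\cup U$ with $x\ne y$ and $\pi(x)=\pi(y)$.
\item[(b)] A set $Q\subseteq S_u\cap S_0$ of even size $q\ge4$, all of whose proper subsets are affinely independent, with $\sum_{x\in Q}\pi(x)=0$.
\end{itemize}

The decoder considers the points $v\in\pi_*S$ whose first $a-t$ coordinates equal $u$. For each such $v$ that lies in $\pi(U)$, it outputs one preimage in $U$. Let $v_1,\dots,v_q$ be the other points, and write $v_b=(u,v_b')$. The decoder subtracts the contribution of the points already output from the third part of the sketch. For each $i>a+j$, it treats the result as the value of
\begin{equation}\label{eq:system}
\sum_{b=1}^q\zeta_{i,b}\cdot(1,v_b'),
\end{equation}
with unknowns $\zeta_{i,b}\in\F_2$. If all these systems have unique solutions, it outputs the $q$ points $(v_b,(\zeta_{i,b})_{i>a+j})$. In every case it outputs at most $|S_u|$ points, all in the bucket $u$. Let $\hat S$ be the set of all output points.

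Suppose that the bucket is not spoiled. As there is no pair of type (a), $\pi$ is injective on $S_u$. For the same reason, the points of $S_u\cap U$ are output correctly, and $v_1,\dots,v_q$ are exactly the images of $S_u\cap S_0$. These images are affinely independent, since a minimal dependent subset would give a set of type (b). So the vectors $(1,v_b')$ are linearly independent, and the true coordinates are the unique solution of \eqref{eq:system}. The bucket is decoded exactly. Therefore
\begin{equation}\label{eq:spoiled}
|S\oplus\hat S|\le2\sum_{u\text{ spoiled}}|S_u| .
\end{equation}

\paragraph{Few buckets are spoiled.}
For the following estimates, let $M$ be a uniformly random matrix. It is invertible with probability more than $1/4$, so conditioning on invertibility will cost a factor of at most $4$.

The expected number of pairs of type (a) is at most
\[
2^a\cdot2^a(1+2^{j/2})\cdot2^{-a-j}\le2^{a-2N}.
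\]

Next consider sets of type (b) with $\sum_{x\in Q}x=0$. By Cauchy-Schwarz, at most $\mathcal E(S_0)$ quadruples of $S_0$ have any given sum. So $S_0$ has at most $\mathcal E(S_0)2^{a(q-4)}/q!$ subsets of size $q$ that sum to zero. Such a $Q$ spans a flat of dimension $q-2$, and so it falls into a single bucket with probability $2^{-(a-t)(q-2)}$. By \eqref{eq:energy}, the expected number of these sets is at most
\[
\frac{2^a}K\sum_q\frac{N^{q-2}}{q!}\le2^{a-4N}e^N\le2^{a-2N}.
\]

Finally, consider sets of type (b) with $\sum_{x\in Q}x\ne0$. Then $Q=\{x_1,\dots,x_q\}$ is affinely independent, so the $q-1$ vectors $\pi(x_b+x_1)$, $b\ge2$, are independent and uniform. Their first $a-t$ coordinates must vanish. Since $q$ is even, their sum is $\sum_{x\in Q}\pi(x)$, and its other $j+t$ coordinates must vanish too. The expected number of these sets is thus at most
\[
\sum_q\frac{2^{aq}}{q!}\,2^{-(a-t)(q-1)}\,2^{-j-t}\le2^{a-j}e^N\le2^{a-2N}.
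\]

So the expected number of spoiled buckets is at most $3\cdot2^{a-2N}$. We also have
\[
\E\sum_u|S_u|^2\le|S|+|S|^2\,2^{-(a-t)}\le2^a(N+1).
\]
We apply Cauchy-Schwarz to the right side of \eqref{eq:spoiled}, and then condition on $M$ being invertible. Since $N\ge16$, this gives
\[
\E|S\oplus\hat S|\le8\sqrt{3(N+1)}\;2^{a-N}\le2^{a-t-1}.
\]
Hence Lemma~\ref{lem:sketch} applies with $w'=2^{a-t}$. By Lemma~\ref{lem:crude}, $\Lambda(m,2^{a-t})\le18(\ell+t+3)B(a-t+2)$. Adding the three parts of the sketch proves the lemma.
\end{proof}

\subsection{Iterating}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
We may assume that $\delta<1/4$. We may also assume that $a$ is large, as otherwise $m$ is bounded and we can increase $C$. Put $\gamma=(a-D)/a$ and $j_t=C_12^t$. By Lemma~\ref{lem:ratio}, $B(a-t+2)\le\gamma^{t-2}B(a)$ for $4\le t\le a$. Choose $t_0\ge4$ so that
\begin{equation}\label{eq:series}
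\sum_{t\ge t_0}2C_1C_2\,4^t\,(1/4-\delta)^{t-2}\le\e/3,
\end{equation}
and let $\ell_0=j_{t_0}$.

The last term in Lemma~\ref{lem:step} is exponential in $j$, so the first step has to be a long one. We claim that there is $t_1$, with $t_0\le t_1\le a$, such that
\begin{equation}\label{eq:t1}
C_2\,\ell\,2^{t_1}\gamma^{t_1-2}\le\frac\e3\qquad\text{and}\qquad2^{j_{t_1}+1}\ell m\le\frac\e3B(a)+C\ell m .
\end{equation}
To see this, choose $0<\theta<1/2$ so that $(1/2-2\delta)^{1-2\theta}<1/2$, and recall that $\ell\le m\le a/\delta$.
\begin{itemize}
\item If $\gamma\le a^{-\theta}$, take the constant $t_1=\max(t_0,\lceil2/\theta\rceil+2)$. Then $\ell\gamma^{t_1-2}=O(1/a)$, and the second inequality holds with $C=2^{j_{t_1}+1}$.
\item If $\gamma>a^{-\theta}$, take $t_1=\lceil(1-2\theta)\log a\rceil$. Then $\ell\,2^{t_1}\gamma^{t_1-2}=O(a(1/2-2\delta)^{t_1})$, which tends to $0$ by the choice of $\theta$. Moreover $j_{t_1}=O(a^{1-2\theta})$, while $B(a)\ge2^{a-D}\ge2^{a^{1-\theta}}$.
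\end{itemize}
This proves the claim.

Let $t_2$ be the largest $t\le t_1$ with $j_t\le\ell$. Then $t_2\ge t_0$. Apply Lemma~\ref{lem:step} to reduce the number of variables from $a+\ell$ to $a+j_{t_2}$. Then apply it to pass from $a+j_{t+1}$ to $a+j_t$, for $t=t_2-1,\dots,t_0$.

The last terms of these applications sum to at most $2^{j_{t_1}+1}\ell m$. In the step from $a+j_{t+1}$ to $a+j_t$, the middle term is at most $B(a)$ times the $t$th term of \eqref{eq:series}. It remains to bound the middle term of the first step. If $t_2=t_1$, it is at most $\e B(a)/3$ by \eqref{eq:t1}. Otherwise $\ell<j_{t_2+1}$, and it is at most $B(a)$ times the term $t=t_2$ of \eqref{eq:series}. The total is at most $\e B(a)+C\ell m$.
\end{proof}

\section{Weight distribution of Reed-Muller codes}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta<1/10$. Let $a=\lceil\log w\rceil$ and $k=a-D$. Then $k\ge\log K$ and $a\ge D\ge\delta m$. So, for any constant $C'$ that does not depend on $K$, a large enough $K$ gives
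\begin{equation}\label{eq:poly}
m^{C'}\le\frac\e3\binom a{\le k}=\frac\e3B(a).
\end{equation}
Also $B(a)=\Gamma(2^a)\le\Gamma(2w)$. The lower bound now follows from Lemma~\ref{lem:lower}.

For the upper bound, we first find a constant $\ell_0$ and an integer $m'$, with $a<m'\le a+\ell_0$, such that $r'=m'-D\le(1/2-\delta)m'$ and
\begin{equation}\label{eq:reduced}
\Lambda(m,w)\le\Lambda(m',w)+\frac\e3B(a)+O(m^2).
\end{equation}
In case (ii), take $m'=m$ and $\ell_0=\lceil\log(1/\delta)\rceil$. In case (i) we have $a\le(4/3-\delta)D+1$. For large $K$, this gives $k/a\le1/4-\delta'$ for some $0<\delta'\le\delta$ depending only on $\delta$. Take $\ell_0$ from Theorem~\ref{thm:reduce}, applied with $\delta'$ and $\e/3$, and let $m'=\min(m,a+\ell_0)$. Then \eqref{eq:reduced} holds, and $r'\le m'/3$ for large $K$.

We may assume that $k\ge\ell_0$, so that $k\ge r'/2$. Lemma~\ref{lem:ratio} then gives $B(m')\le(4m'/r')^{\ell_0}B(a)$. Since $r'/m'\le1/2$, there is a constant $h$ for which
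\[
(r'/m')^hB(m')\le\frac\e3B(a).
\]
Apply Theorem~\ref{thm:cover} to $RM(m',r')$, with this $h$ and with $\e2^{-\ell_0-1}$ in place of $\e$. Each erasure list has at most $2w+\e2^{a-1}\le(2+\e)w$ erasures. By Theorem~\ref{thm:wei},
\[
\Lambda(m',w)\le\Gamma\bigl((2+\e)w\bigr)+\frac\e3B(a)+m^{O(1)}.
\]
Together with \eqref{eq:poly} and \eqref{eq:reduced}, this gives
\[
\Lambda(m,w)\le\Gamma\bigl((2+\e)w\bigr)+\e B(a)\le(1+\e)\,\Gamma\bigl((2+\e)w\bigr).\qedhere
\]
\end{proof}

To pass to the explicit formula we need the following calculation, which is done in Appendix~\ref{app}.

\begin{claim}\label{cla:phi}
Let $a,D$ vary so that $a-D\to\infty$ and $(a-D)/a\to\gamma<1/2$. For every fixed $\beta\in[1/2,1)$ we have $\Gamma(\beta2^{a+1})/B(a)\to\Phi_\gamma(\beta)$. Moreover, $\Phi_\gamma$ is continuous from the right.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $a=m-\ell$, $\beta=1-\e$ and $w=\beta2^a$. Then $w\le n/2$ and $w/d\to\infty$. For some fixed $\delta$, condition (i) or condition (ii) of Theorem~\ref{thm:main} eventually holds. Apply that theorem with a small $\e'$ in place of $\e$, and use Claim~\ref{cla:phi}. All limit points of $\log W_{m,r}(w/n)/B(a)$ and of $\log L_{m,r}(w/n)/B(a)$ lie between $(1-\e')\Phi_\gamma(\beta)$ and $(1+\e')\Phi_\gamma((1+\e'/2)\beta)$. Now let $\e'\to0$.
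\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Put $a=m-\ell$ and $w=(1-\e)2^a$. Then $(a-D)/a\le r/m\le1/4-\delta$ and $m\le4a/3$. Let $\ell_0$ be the constant of Theorem~\ref{thm:reduce}, applied with $\delta$ and $1$. If $\ell\le\ell_0$, the claim follows from \eqref{eq:ASW}. Otherwise,
\[
\Lambda(m,w)\le\Lambda(a+\ell_0,w)+B(a)+O(\ell m).
\]
The code $RM(a+\ell_0,r-\ell+\ell_0)$ satisfies the hypotheses of \eqref{eq:ASW}, with $\ell_0$ in place of $\ell$. Hence $\Lambda(a+\ell_0,w)=O(\ell_0^4\log(1/\e)B(a))$, and the theorem follows.
\end{proof}

\section{Future directions and open problems}\label{sec:open}

The first question is whether the exponent $4/3$ in Theorem~\ref{thm:main} can be raised to $2$. This would cover every weight between $Kd$ and $n/2$ for $r\le(1/2-\delta)m$. The bottleneck is the series \eqref{eq:series}, which is also why Theorem~\ref{thm:conj} stops short of $r=m/4$. With $j$ extra coordinates we decode buckets of only $O(j)$ points, because we rely on affine independence. One would like to decode buckets of $j^s$ points, for any constant $s$, from moments of bounded degree.

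Some restriction on the degree is necessary. At constant rate $R$ we have $\Gamma(2\alpha n)=(2\alpha R+o(1))n$. A random ball of radius $\alpha n$ contains $2^{(R-1+h_2(\alpha)+o(1))n}$ codewords on average, where $h_2$ is the binary entropy, and this exponent is larger when $\alpha$ is close to $1/2$.

It would also be interesting to understand the second-order terms. Is a typical codeword of weight at most $w$ supported, up to a small part, on an affine image of Wei's extremal set? Finally, we do not know whether the erasure lists of Theorem~\ref{thm:cover} can be enumerated efficiently, or whether that theorem has a proof that avoids the inverse theorem for the Gowers norms.

\appendix

\section{Proof of Claim~\ref{cla:phi}}\label{app}

\begin{proof}
Let $k=a-D$, and choose a uniformly random $a$-bit string with at most $k$ zeros. Since $\gamma<1/2$, the terms $\binom a{k-i}$ decay geometrically in $i$. So the fraction of zeros tends to $\gamma$ in probability. Given the number of zeros, their positions are uniformly random. Hence, for a fixed prefix with $z$ zeros and $o$ ones, the probability that the string starts with this prefix is
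\begin{equation}\label{eq:prefix}
\binom{a-z-o}{\le k-z}\Big/B(a)\ \longrightarrow\ \gamma^z(1-\gamma)^o .
\end{equation}

Suppose first that $\beta=\sum_i2^{-b_i}$ is a finite sum. Apply \eqref{eq:wei} with $m_i=a+1-b_i$. Its $i$th term is $\binom{a-(b_i-1)}{\le k-(b_i-i)}$. So \eqref{eq:prefix}, with $z=b_i-i$ and $o=i-1$, shows that $\Gamma(\beta2^{a+1})/B(a)\to\Phi_\gamma(\beta)$.

Now let $\beta\in[1/2,1)$ be arbitrary. Its binary expansion, padded with zeros if it is finite, has infinitely many zeros after the binary point. Let $\beta_z^-$ be its truncation just before the $z$th zero. Let $\beta_z^+$ be obtained from $\beta_z^-$ by turning that zero into a one. Then $\beta_z^-\le\beta<\beta_z^+<1$, and
\[
\Phi_\gamma(\beta_z^+)-\Phi_\gamma(\beta_z^-)\le\gamma^{z-1}.
\]
As $z\to\infty$, this difference tends to $0$, and $\Phi_\gamma(\beta_z^-)\to\Phi_\gamma(\beta)$. Since $\Gamma$ is nondecreasing, the stated limit holds for $\beta$. It follows that $\Phi_\gamma$ is nondecreasing. Finally, $\beta_z^+>\beta$ and $\Phi_\gamma(\beta_z^+)\to\Phi_\gamma(\beta)$, so $\Phi_\gamma$ is continuous from the right.
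\end{proof}

\end{document}
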